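\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathsf R}
\newcommand{\U}{\mathsf U}

\begin{document}

\title{A first order transition in ``knowledge networks''\\ with spurious overlaps and weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ random unit vectors in $\mathbb R^M$, whose scalar products are observed on a random graph of bounded mean connectivity. A fraction $p$ of the observations is spurious, and all of them are blurred by a Gaussian noise of size $\sigma$. We prove that the rigidity transition of the noiseless problem survives as a first order transition, for every $p\in(0,1)$ if $M$ is large enough, and for every $M\ge3$ if $p$ is close enough to $1$. For each small fixed $\sigma>0$, the optimal prediction error jumps by an amount that does not vanish with $\sigma$. The jump occurs at a connectivity, possibly depending on $N$, which exceeds the rigidity threshold by a quantity of order $1/\log(1/\sigma)$. For these networks, this answers a question of Barr\'e.
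\end{abstract}

\noindent{\it Keywords}: Random graphs, networks; Rigidity percolation; Robust matrix completion; Cavity method.

\section{Introduction}

In~\cite{barre}, Barr\'e raised the following question about the ``knowledge networks'' of Maslov and Zhang~\cite{MZ}. Each of $N$ agents holds a vector of opinions, and a few of the scalar products, or overlaps, are known. When the data are exact, a macroscopic share of the unknown overlaps becomes determined all at once, at a rigidity percolation threshold. Does this phase transition survive when the data are noisy?

Barr\'e studied the question after replacing the vectors by Ising spins. That model is now called the censored block model, and its threshold is known~\cite{LMX,SKLZ}. It has no continuous degree of freedom, however, and so says nothing about rigidity. For vectors the answer is far from clear. Noise may act like a magnetic field on a ferromagnet, and turn the transition into a steep crossover. An estimate in the limit of vanishing noise cannot exclude this: one has to find a singularity at a fixed positive noise level.

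We do so for unit vectors, with a noise that extends the one of~\cite{barre}. Each observation is replaced with probability $p$ by an independent value, and is then blurred by a small Gaussian term. If $M$ is large given $p>0$, or if $M\ge 3$ and $p$ is close to $1$, we show that the optimal error is discontinuous. The mechanism is the following. At the rigidity threshold, an extensive entropy remains as to which observations are genuine. Each further genuine observation removes at most about $\log(1/\sigma)$ of it, so that retrieval is delayed. By the time it takes place, the network is overconstrained enough to forbid an almost accurate phase, and the error has to jump.

The closest earlier work concerns exact data. The link between matrix completion and rigidity is developed in~\cite{SC}. The rigidity threshold of random graphs was found by Kasiviswanathan, Moore and Theran in the plane~\cite{KMT}, and by Peled in every dimension~\cite{peled}. Recovery guarantees for matrix completion~\cite{KMO,GLZ} and its robust version~\cite{CLMW} hold well above such thresholds. First order transitions in dense matrix factorization have been predicted by the replica method~\cite{KKMSZ}. On sparse graphs, the rigorous cavity formula of~\cite{CKPZ} assumes discrete spins and a convexity condition. We use no formula for the free energy of our model. The idea of locating a transition by a balance of entropy comes from coding theory~\cite{MMU}.

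The paper is organized in this way. Section~\ref{sec:model} describes the model and states the result. Section~\ref{sec:rig} bounds the small singular values of the rigidity matrix by the cavity method. We deduce in section~\ref{sec:amb} that the data are still ambiguous at the rigidity threshold. Section~\ref{sec:jump} excludes the intermediate phases and concludes the proof.

\section{The model}
\label{sec:model}

\subsection{Definition and result}

Let $M\ge3$ and $D=M-1$. The opinions $x_1,\dots,x_N$ are independent and uniform on the unit sphere of $\mathbb R^M$, and $\Omega_{ij}=x_i\cdot x_j$. The density $g$ of $\Omega_{12}$ is bounded. Each pair $i<j$ is observed a Poisson number of times, with mean $\gamma/N$; this is an Erd\H os--R\'enyi network with a few repeated links. Independently for each observation $e$ of a pair $ij$, we record
\[
J_e=\begin{cases}\Omega_{ij}+\sigma Z_e&\text{with probability }1-p\quad(e\text{ is \emph{genuine}}),\\
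\omega_e+\sigma Z_e&\text{with probability }p\quad(e\text{ is \emph{spurious}}),\end{cases}
\]
where $Z_e$ is standard Gaussian and $\omega_e$ is an independent draw from $g$. We are not told which observations are genuine. The same definition with $M=1$ and $\sigma=0$ gives the Ising model of~\cite{barre}, with flip probability $p/2$. Given the data $Y$, the least possible error is
\[
\mmse_N(\gamma)=\E\big(\Omega_{12}-\E[\Omega_{12}\mid Y]\big)^2 .
\]

Let $c=(1-p)\gamma$ be the connectivity of the genuine graph, and put
\[
f_c(a)=\PP(\Po(ca)\ge D),\qquad \Phi_c(a)=\E(\Po(ca)-D)_+-\tfrac12ca^2 .
\]
Let $\alpha(c)$ be the largest fixed point of $f_c$, and $\beta(c)=\PP(\Po(c\alpha(c))>D)$. The rigidity threshold is
\[
c_*=\sup\{c:\ \Phi_c\le0\text{ on }[0,1]\}.
\]
It is also the $D$-orientability threshold~\cite{CSW,FR,peled}. We write $\alpha,\beta,f$ for the values at $c_*$. Since $\Phi_c'(a)=c(f_c(a)-a)$, one has $\Phi_{c_*}(\alpha)=0$, which reads $c_*\alpha^2=2D\beta$. For $M=3$, $c_*\approx3.588$ and $\beta\approx0.503$. As $M\to\infty$, $c_*/M\to2$ and $\alpha,\beta\to1$.

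\begin{theorem}\label{thm}
There are $M_0(p)<\infty$ and $p_0(M)<1$ with the following property. Let $M\ge3$ and $p\in(0,1)$ satisfy
\[
\text{\rm(a)}\ \ M\ge M_0(p)\qquad\text{or}\qquad\text{\rm(b)}\ \ p\ge p_0(M),
\]
and let $\kappa\in(0,\frac12)$. Then there are positive constants $\Delta,t_1,t_2,\sigma_0$ such that, for each fixed $\sigma\in(0,\sigma_0)$, some sequence $\gamma_N$ with
\[
c_*+\frac{t_1}{\log(1/\sigma)}\le(1-p)\gamma_N\le c_*+\frac{t_2}{\log(1/\sigma)}
\]
satisfies, for every $\varepsilon\in(0,1)$:
\begin{enumerate}
\item[\rm(i)] $\displaystyle\liminf_{N\to\infty}\big[\mmse_N(\gamma_N-\varepsilon)-\mmse_N(\gamma_N+\varepsilon)\big]\ge\Delta$;
\item[\rm(ii)] at connectivity $\gamma_N+\varepsilon$, some estimator $\widetilde\Omega_{12}$ has
\[
\liminf_{N\to\infty}\PP\big(|\widetilde\Omega_{12}-\Omega_{12}|\le\sigma^{1-\kappa}\big)\ge\beta^2-\kappa .
\]
\end{enumerate}
\end{theorem}

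The point of (i) is that $\varepsilon$ can be taken arbitrarily small at fixed $\sigma$, and that $\Delta$ depends on neither of them.

\subsection{Notation}

We set $L=\log(1/\sigma)$ and $b=p/(1-p)$. The limit $N\to\infty$ is always taken first, and $o(1)$ refers to it. We write $o_\sigma(1)$ for a bound independent of $N$ that vanishes with $\sigma$, and similarly $o_\delta(1)$. The letter $K$ denotes constants independent of $N$ and $\sigma$. Entropies and informations are conditional on the list of observed pairs.

The data $Y_c$ are coupled so that they increase with $c$, and $G_c$ is the genuine graph. We put $Y_*=Y_{c_*}$ and $G=G_{c_*}$. The vector $\ell$ indicates the genuine observations of $Y_*$. Primes denote a sample $T'=(x',\ell')$ from the posterior of $T=(x,\ell)$; thus $T$ and $T'$ are independent and identically distributed given the data. Let $\varphi_\sigma$ be the density of $\sigma Z$ and $g_\sigma=g*\varphi_\sigma$. By Bayes' formula, the density of $x'$ is proportional to $\prod_e\psi_e(x')$, where
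\[
\psi_e(x')=\sigma\big[\varphi_\sigma(J_e-\Omega'_e)+b\,g_\sigma(J_e)\big]\le K .
\]

\subsection{The core}

The \emph{core} of a graph is its largest subgraph of minimum degree at least $D+1$. We call $\C$ the vertex set of the core of $G$.

For $c\in[c_*,c_*+1]$, the core of $G_c$ has, with high probability, $\beta(c)N+o(N)$ vertices and $c\alpha(c)^2N/2+o(N)$ edges~\cite{PSW,JL}. In particular $\C$ spans $D|\C|+o(N)$ edges. Locally, $G_c$ is a Poisson Galton--Watson tree, whose root carries a complete $D$-ary tree of depth $n$ with probability $f_c^n(1)\downarrow\alpha(c)$. Comparing sizes, we see that $n$ rounds of deleting the vertices of degree at most $D$ leave the core, up to a fraction of the vertices that vanishes as $n\to\infty$. So membership of the core is a local property up to a small error, and repeated links affect it at $o(N)$ vertices only.

\begin{lemma}\label{lem:core}
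\begin{enumerate}
\item[\rm(i)] Start from $\C$ and, $n$ times in succession, add all vertices with at least $D$ edges of $G$ into the current set. With high probability the result $S_n$ has at least $(\alpha_n-o(1))N$ vertices, where $\alpha_n\uparrow\alpha$.
\item[\rm(ii)] With high probability, deleting any $\zeta N$ edges from the core of $G_c$ leaves a component that misses at most $K\zeta N+o(N)$ of its vertices.
\item[\rm(iii)] If $\zeta>0$ is small enough, $f^n(\beta-3\zeta)\to\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call a vertex of the tree supported if it carries an infinite $D$-ary tree of descendants. A vertex with more than $D$ supported children is in the core. Those with exactly $D$ form a branching process of mean $D\,\PP(\Po(c_*\alpha)=D)/\alpha=f'(\alpha)\le1$, which dies out.

(ii) Given its degrees, which are at least $3$, the core is uniformly distributed. It is therefore an edge expander with high probability~\cite[Lemma 5.3]{BKW}.

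(iii) The function $f$ is convex and then concave, with $f(0)=f'(0)=0$. So it suffices to check that $f(\beta)>\beta$. For $D=2$ the values are $0.539$ and $0.503$. Let $D\ge3$, $y=c_*\alpha$ and $\rho=1-\beta/\alpha$, so that $y=2D(1-\rho)$. Deleting each point of a $\Po(y)$ sample with probability $\rho$ gives
\[
\alpha-f(\beta)\le\sum_{k\ge0}\PP(\Po(y)=D+k)\binom{D+k}{k+1}\rho^{k+1}=\alpha\rho\,\frac{e^{y\rho}-1}{2(1-\rho)} .
\]
If $\rho<1/(2D)$, this is less than $\alpha\rho=\alpha-\beta$, because $e^{1-1/(2D)}<3-1/D$. It remains to see that $y>2D-1$. The mean of $\Po(z)$ conditioned to exceed $D$ increases with $z$, and equals $2D$ at $z=y$. At $z=2D-1$ it is less than $2D$ if and only if
\[
\sum_{k\ge0}\ \prod_{j=1}^k\frac{2D-1}{D+j}>2D .
\]
For $D=3$, seven terms suffice. For $D\ge4$, the first $2D-2$ terms are at least $1$ by the arithmetic--geometric mean inequality, and those with $1\le k\le4$ add up to more than $6$.
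\end{proof}

\section{Cavity bound on the rigidity matrix}
\label{sec:rig}

\subsection{The determinant}

The rigidity matrix $\R(x)$ of $G$ sends tangent vectors $\xi_i\perp x_i$ to $(x_j\cdot\xi_i+x_i\cdot\xi_j)_{ij\in G}$. The empirical spectral measure of $\R\R^T$ converges to a law $\nu$ of mean at most $2$. Indeed, deleting the vertices of very large degree is a perturbation of small rank, after which the moments are local averages.

\begin{lemma}\label{lem:det}
The law $\nu$ has no atom at $0$, and $\int|\log\lambda|\,d\nu<\infty$. Moreover,
\[
\lim_{\tau\to0}\limsup_{M\to\infty}\int\log(1+\tau/\lambda)\,d\nu(\lambda)=0 .
\]
\end{lemma}

\begin{proof}
Divide the row $ij$ by $(1-\Omega_{ij}^2)^{1/2}$ to get a matrix $\U$. Then
\[
\log\det(s+\R\R^T)\ge\log\det(s+\U\U^T)+\sum_{ij\in G}\log(1-\Omega_{ij}^2),\qquad s>0,
\]
and $\E\log(1-\Omega_{12}^2)$ is finite and vanishes as $M\to\infty$. Each row of $\U$ consists of two unit vectors. On a tree, in independent random frames of the tangent spaces, these are independent and uniform in $\mathbb R^D$. For the limiting spectrum we may therefore take them independent on the whole graph.

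We use the scheme of Aizenman, Sims and Starr~\cite{ASS}, with $c=c_*$. Take $N$ sites and $\Po(c(N-1)/2)$ random links. Adding $\Po(c/2)$ links gives the model of size $N$. Adding instead a site with $\Po(c)$ links gives the model of size $N+1$, up to $O(1/N)$ in total variation. New rows $r$ increase $\log\det(s+\U\U^T)$ by $\log\det(s+r\Sigma r^T)$, where $\Sigma=(1+\U^T\U/s)^{-1}$. As $\|\Sigma\|\le1$, the blocks of $\Sigma$ between distinct random sites are negligible.

Let $B=u^T\Sigma_{ii}u$, with $i$ and the unit vector $u$ uniform, and let $w=1/(s+B)$. A new link contributes $\log(s+B+B')\le\log(1/w+1/w')$. A new site of degree $d$ contributes $\log\det(1+\sum_{a\le d}w_au_au_a^T)-\sum_{a\le d}\log w_a$. Hence the mean increment from $N$ to $N+1$ is at least $\inf\mathcal B-o(1)$, where
\[
\mathcal B=\E\log\det\Big(1+\sum_{a\le d}w_au_au_a^T\Big)-\frac c2\,\E\log(w+w'),\qquad d\sim\Po(c).
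\]
Here the weights are i.i.d., and the infimum is over their compactly supported laws on $(0,\infty)$. It does not depend on $s$.

Let $\chi=\E\log\det(u_a\cdot u_{a'})_{a,a'\le D}$. By Gram--Schmidt, $\chi$ is finite and equals $-D+o(D)$ for large $D$. The Cauchy--Binet formula and Jensen's inequality bound the first term of $\mathcal B$ below by $\chi+\E\log\sum_{k\le D}e_k(w)$, the $e_k$ being the elementary symmetric polynomials. Next,
\[
\sum_{k\le D}e_k(w)\ge\frac1{d+1}\,\min_{\mu\ge0}\ e^{D\mu}\prod_a(1+w_ae^{-\mu}).
\]
To see this, consider at the minimizer a sum of independent Bernoulli variables with odds $w_ae^{-\mu}$. Its mean is $D$ if $\mu>0$ and at most $D$ if $\mu=0$, and its mode is at distance less than $1$ from its mean~\cite{darroch}.

Put $X_a=\log w_a+\eta_a$ with independent standard logistic variables $\eta_a$, and $a(y)=\PP(X>y)$. We have $\log(1+we^{-\mu})=\E_\eta(X-\mu)_+$, and
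\[
\min_{\mu\ge0}\Big[D\mu+\sum_a(X_a-\mu)_+\Big]=\int_0^\infty\min\big(D,\#\{a:X_a>y\}\big)\,dy .
\]
Also $\E_\eta\max(X,X')=\log(w+w')+k(\log(w/w'))$, where $k(z)=z/(1-e^{-z})-\log(1+e^z)$ is bounded, continuous and nonnegative. Since $\E\min(D,\Po(ca))=\frac c2(2a-a^2)-\Phi_c(a)$, we obtain
\begin{equation}\label{eq:B}
\mathcal B\ge\chi-\log(c+1)-\int_0^\infty\Phi_c(a(y))\,dy+\frac c2\int_{-\infty}^0(1-a(y))^2dy+\frac c2\,\E k .
\end{equation}
The last three terms are nonnegative by the definition of $c_*$. Letting $s\to0$ proves the first sentence of the lemma.

As $D\to\infty$, $-\Phi_{c_*}(a)/D\to\min(a,1-a)^2$ uniformly. The last three terms of~(\ref{eq:B}), divided by $D$, are thus at least
\[
\int\big(\min(a,1-a)^2-\epsilon_D\big)_+dy+(1-\epsilon_D)\E k,\qquad\epsilon_D\to0 .
\]
This expression is unchanged when $w$ is rescaled, so let $X$ have median $0$. Along a sequence of laws for which mass escapes to infinity, the integral diverges. Along a convergent sequence, Fatou's lemma gives the lower bound
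\[
\E\big[\min(X,X')_++\max(X,X')_-+k\big]=\E\log\frac{(1+w)(1+w')}{w+w'}=\log2-\E\log(1-\vartheta\vartheta'),
\]
where $\vartheta=(w-1)/(w+1)$. This is at least $\log2+(\E\vartheta)^2$. Therefore
\[
\liminf_{M\to\infty}\int\log\lambda\,d\nu\ge\log2-1 .
\]

Finally, Pernici and Cicuta~\cite{PC} proved that the limiting spectral law of the block Laplacian $\U^T\U$ tends to a Marchenko--Pastur law when $D\to\infty$ with $c/D$ fixed. As $c_*/D\to2$, the rank inequality shows that $\nu$ tends to the law $\nu_\infty$ of density $\sqrt{\lambda(8-\lambda)}/(4\pi\lambda)$ on $[0,8]$. For this law, $\int\log\lambda\,d\nu_\infty=\log2-1$. Hence $\limsup_M\int\log(1+\tau/\lambda)\,d\nu\le\int\log(1+\tau/\lambda)\,d\nu_\infty$, which vanishes with $\tau$.
\end{proof}

\subsection{Two consequences}

Let $N\,\KL(c,\sigma)$ be the relative entropy of the genuine values $(J_e)_{e\in G_c}$ with respect to independent draws from $g_\sigma$. It increases with $c$ and decreases with $\sigma$. The first consequence of Lemma~\ref{lem:det} is that at $c_*$ it stays bounded as $\sigma\to0$.

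\begin{lemma}\label{lem:smooth}
There is an absolute constant $K$ such that, for $\sigma\sqrt M\le s\le1/4$,
\[
\KL(c_*,\sigma)\le\KL(c_*,s/\sqrt M)+KM\Big(\int\log(1+\sqrt s/\lambda)\,d\nu+\sqrt s\Big)+o(1).
\]
\end{lemma}

\begin{proof}
Let $J=\Omega+rZ/\sqrt M$ on the edges of $G$, with $r\le s$. By de Bruijn's identity, the derivative of the entropy $h(J)$ in $\log r$ is $\E|\E[Z\mid J]|^2$. We bound this quantity.

Let $\tilde x_i=x_i+\sqrt{r/M}\,Z_i$ with standard Gaussian vectors $Z_i$, and $a_i=\tilde x_i/|\tilde x_i|$. By symmetry $\E[x_i\mid a_i]=\vartheta a_i$, and $\vartheta\ge1/2$ because $\E|x_i-a_i|^2\le4r$. The conditional covariance of $x_i$ has norm at most $Kr/M$. In the directions orthogonal to $a_i$ this follows from isotropy. Along $a_i$ it follows from the Gaussian Poincar\'e inequality, since $x_i\cdot a_i$ is Lipschitz in $\tilde x_i$ outside the event $|\tilde x_i|<1/2$, whose probability is at most $4r/M$.

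Take tangent vectors $\xi_i\perp a_i$ depending only on $a$ and $G$. Put $A_i=\xi_ia_i^T-a_i\xi_i^T$, and let $\partial$ be the derivative along the field $(A_ix_i)_i$. This field generates rotations, so the derivative of the joint density of $(x,\tilde x,J)$ has zero integral in $x$. That is,
\[
\E\Big[Z\cdot\partial\Omega+\sqrt M\sum_i\tilde x_i\cdot A_ix_i\ \Big|\ J,\tilde x\Big]=0 .
\]
Given $a$, the terms $\sqrt M\,\tilde x_i\cdot A_ix_i=-\sqrt M|\tilde x_i|\,\xi_i\cdot x_i$ are independent and centred, with variance $r|\xi_i|^2$. Hence, for any fixed vector $v$,
\[
\E\big(v\cdot\E[Z\mid J]\big)^2\le\E|v-\partial\Omega|^2+r\,\E|\xi|^2 .
\]
Given $a$, the mean of $\partial\Omega$ is $\vartheta^2\R(a)\xi$, and its entry $ij$ has variance at most $Kr(|\xi_i|^2+|\xi_j|^2)/M$.

Choose $\xi=\vartheta^{-2}\R^T(\R\R^T+\sqrt r)^{-1}v$ with $\R=\R(a)$, and sum over an orthonormal basis of vectors $v$. For each $i$, $\sum_v|\xi_i|^2\le KD/\sqrt r$. As $a$ has the law of $x$,
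\[
\E|\E[Z\mid J]|^2\le KNM\Big(\int\frac{\sqrt r}{\sqrt r+\lambda}\,d\nu+\sqrt r+o(1)\Big).
\]
Integrate in $\log r$ from $\sigma\sqrt M$ to $s$, and use $h(g_\sigma)\le h(g_{s/\sqrt M})$.
\end{proof}

The second consequence is that, on a rigid set, passing from a rough knowledge of the opinions to a precise one costs little information. Write $x^u=x+uZ$ for Gaussian observations of the opinions, coupled so that those with larger $u$ are degraded versions of the others.

\begin{lemma}\label{lem:refine}
Let $A$ be a set of agents, chosen independently of the opinions and noises, which spans at least $D|A|-o(N)$ edges of $G$ with high probability. For $\sigma\le\delta^2\le1/4$, conditionally on $A$ and on the induced graph $G[A]$,
\[
I\big(x;x_A^{\sigma/\delta}\mid x_A^\delta,J_{G[A]}\big)\le o_\delta(1)N+o(N),
\]
where $o_\delta(1)$ is bounded and does not depend on $\sigma$ or $A$.
\end{lemma}

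\begin{proof}
By the I-MMSE relation~\cite{GSV}, the left side is $\int_{\sigma/\delta}^\delta m(u)u^{-3}du$, where $m(u)$ is the least squared error on $x_A$ given $x_A^u$ and $J_{G[A]}$.

Let $a_i=x_i^u/|x_i^u|$, and let $\xi_i$ be the part of $x_i$ orthogonal to $a_i$. Given $a$, the vector $\xi$ is centred, with covariance of norm at most $Ku^2$. Both $x_i-a_i-\xi_i$ and $J_{ij}-a_i\cdot a_j-(\R(a)\xi)_{ij}$ have second moment at most $K(u^4+\sigma^2)$. Let $\R_A$ be the rigidity matrix of $G[A]$. By interlacing and the edge count, $\R_A^T\R_A$ has on average at most $KN\nu([0,\tau])+o(N)$ eigenvalues below $\tau$. Estimate $\xi$ by inverting $\R_A$ on the other eigenspaces, with $\tau=u+\sigma/u$. This gives
\[
m(u)\le KNu^2\big(\nu([0,\tau])+\tau\big)+o(N).
\]
The integral is then at most $KN\int_0^\delta(\nu([0,2u])+u)\,du/u+o(N)$, and Lemma~\ref{lem:det} applies.
\end{proof}

\section{Ambiguity at the rigidity threshold}
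\label{sec:amb}

\subsection{Large dimension}

\begin{lemma}\label{lem:large}
For $\eta\in(0,1)$,
\[
\limsup_{M\to\infty}\ \limsup_{\sigma\to0}\ \limsup_{N\to\infty}\ \frac{\KL(c_*,\sigma)-\KL((2-\eta)M,\sigma)}M\le\frac\eta4\log\frac e\eta .
\]
\end{lemma}

\begin{proof}
We first compute $\KL(c,s/\sqrt M)/M$ when $s>0$ is fixed and $c/M\to t$. In this proof $Y$ contains only genuine observations. Add the side information $\tilde x_i=\sqrt{\lambda M}\,x_i+Z_i$, with $\lambda>0$. On the Galton--Watson tree, let $v_n$ be the least squared error on the root given everything down to depth $n$.

Condition on the data in the subtrees of the children $j$ of the root. Let $m_j$ be their posterior means and $s_j=1-|m_j|^2$. By symmetry, the directions $u_j$ of the $m_j$ are uniform and independent of the $s_j$. The variables $J_{0j}-m_j\cdot x_0$ are uncorrelated with $x_0$ and with each other, and have variance $(s^2+s_j)/M$. The best linear estimator thus gives
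\[
v_{n+1}\le\frac1M\,\E\tr\Big(1+\lambda+\sum_jw(s_j)u_ju_j^T\Big)^{-1},\qquad w(v)=\frac{1-v}{s^2+v}.
\]
By the Sherman--Morrison formula, the trace is an increasing affine function of $1/(1+aw(s_j))$ for some $a\in(0,1]$. It is therefore concave and increasing in each $s_j$, and we may replace every $s_j$ by its mean $v_n$. As $M\to\infty$, the resulting map sends $v$ to the solution $v'$ of $1/v'=1+\lambda+tw(v)/(1+w(v)v')$, by the Marchenko--Pastur theorem~\cite{MP}. This map is increasing, and its fixed point equation can be written
\begin{equation}\label{eq:v}
1=\frac{\lambda v}{1-v}+\frac{tv}{s^2+v(2-v)} .
\end{equation}
The right side increases with $v$, so there is a unique solution $v(t,\lambda)\in(0,1)$. Hence local estimators achieve asymptotically an error at most $v$ on an opinion. Their scalar product achieves at most $v(2-v)/M$ on an overlap.

Let $v_0(t)=v(t,0^+)$ and $\mathcal J=\frac14\int_0^t\log(1+v_0(2-v_0)/s^2)\,dt'$. A new observation brings asymptotically at most $\frac12\log(1+v(2-v)/s^2)$ of information, and $I(x;\tilde x)\le\lambda NM/2$. Letting $\lambda\to0$, we find that $I(x;Y)/(NM)$ is asymptotically at most $\mathcal J$.

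In the other direction, $I(x;Y)\ge I(x;\tilde x)-I(x;\tilde x\mid Y)$ for every $\lambda$. Spherical inputs asymptotically achieve the Gaussian capacity, so $I(x;\tilde x)/(NM)\to\frac12\log(1+\lambda)$. The I-MMSE relation then yields the asymptotic lower bound $\frac12\int_0^\infty[v(0,\lambda)-v(t,\lambda)]\,d\lambda$. This also equals $\mathcal J$, because~(\ref{eq:v}) implies $\partial_tv=\frac12\partial_\lambda\log(s^2+v(2-v))$.

Now $\KL=\frac c2I(\Omega_e;J_e)-I(x;Y)/N+o(1)$, and $\sqrt M\Omega_e$ is asymptotically Gaussian. Therefore
\[
\frac{\KL(c,s/\sqrt M)}M\longrightarrow\frac14\int_0^t\log\frac{1+s^2}{s^2+v_0(2-v_0)}\,dt' .
\]
For $1<t<2$, $v_0(t)$ decreases to $2-t$ as $s\to0$. Bound $\KL((2-\eta)M,\sigma)$ below by monotonicity in $\sigma$, and $\KL(c_*,\sigma)$ above by Lemmas~\ref{lem:smooth} and~\ref{lem:det}. Letting $s\to0$, the quantity in the statement is at most
\[
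\frac14\int_{2-\eta}^2\log\frac1{t(2-t)}\,dt\le\frac\eta4\log\frac e\eta .\qedhere
\]
\end{proof}

\subsection{Which observations are genuine?}

Let $\mathcal I(r)$ be the least mutual information between two Bernoulli variables of mean $1-p$ such that the second is $1$ with probability at least $r$ when the first is $1$. This function is continuous and convex, and $\mathcal I(1)$ is the binary entropy $H(p)$. A fraction $\alpha^2$ of the edges of $G$ lies in the core. The next result says that the data are too poor to identify them.

\begin{proposition}\label{prop:amb}
Under {\rm(a)} or {\rm(b)}, with suitable $M_0$ and $p_0$,
\[
\limsup_{\sigma\to0}\limsup_{N\to\infty}\frac{I(\ell;Y_*)}N<\frac{c_*}{2(1-p)}\,\mathcal I(\alpha^2).
\]
\end{proposition}

\begin{proof}
Let $N\,\mathsf I(c)$ be the information that $Y_c$ carries on the labels, genuine or spurious, of its own observations. Let $N\,\KL'(c)$ be the relative entropy of all the values in $Y_c$ with respect to independent draws from $g_\sigma$. Spurious values have exactly this law, so
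\begin{equation}\label{eq:labels}
\mathsf I(c)=\KL(c,\sigma)-\KL'(c),
\end{equation}
and $\KL'$ is nonnegative and increasing.

(b) By Lemmas~\ref{lem:det} and~\ref{lem:smooth}, $\mathsf I(c_*)$ is bounded by a constant depending only on $M$. The right side of the claim is at least $\frac{c_*}2(\alpha^2\log\frac1{1-p}-\log2)$, which diverges as $p\to1$.

(a) Let $c=(2-\eta)M$. Let $\pi$ be the density of a new genuine value $J$, given the genuine data at connectivity $c$, and $i=\E\log(\pi(J)/g_\sigma(J))$. The derivative of $\KL$ in $c$ is $(1-1/N)\,i/2$, and $i$ increases with $c$. So Lemma~\ref{lem:large} gives, asymptotically, $i\le\frac12\log(e/\eta)$.

The conditional entropy of the labels is at least the sum of their entropies given the data and all other labels. By Jensen's inequality, it is thus at least
\[
\frac{c(N-1)}2\,\E\log\Big(1+\frac{b\,g_\sigma(J)}{\pi(J)}\Big)\ge\frac{c(N-1)}2\log(1+be^{-i}).
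\]
Moreover $\mathsf I(c_*)\le\mathsf I(c)+\KL(c_*,\sigma)-\KL(c,\sigma)$ by~(\ref{eq:labels}). Up to terms negligible compared with $M$, we get
\[
\mathsf I(c_*)\le\frac{c_*H(p)}{2(1-p)}-M\Big[\Big(1-\frac\eta2\Big)\log\big(1+b\sqrt{\eta/e}\big)-\frac\eta4\log\frac e\eta\Big].
\]
For any $b>0$, the bracket is positive when $\eta$ is small. Since $\mathcal I(\alpha^2)\to H(p)$ as $M\to\infty$, the claim follows.
\end{proof}

\section{The jump}
\label{sec:jump}

From now on $M$ and $p$ are fixed and satisfy (a) or (b).

\subsection{An order parameter}

For $c\ge c_*$, with a posterior sample given $Y_c$, define
\[
\mathcal E(c)=\E\big[\Omega_{12}(\Omega_{12}-\Omega'_{12})\,\mathbf 1\{1,2\in\C\}\big].
\]
The set $\C$ does not vary with $c$. One may replace $\Omega_{12}'$ by the posterior mean, which is a martingale in $c$. Hence, with $c_k=(1-p)\gamma_k$,
\begin{equation}\label{eq:lip}
|\mathcal E(c_1)-\mathcal E(c_2)|^2\le|\mmse_N(\gamma_1)-\mmse_N(\gamma_2)| .
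\end{equation}
So it is enough to show that $\mathcal E$ jumps. Let $G'$ and $\C'$ be the graph and core defined by $\ell'$. Below, $O$ always denotes an orthogonal matrix.

\begin{lemma}\label{lem:order}
For each $\eta>0$ there is $\delta_0>0$ such that the following holds for small $\sigma$ and large $N$. If $\mathcal E(c)\le\delta_0$, then on average at most $\eta N$ edges of $G[\C]$ are missing from $G'$, and
\[
\E\min_O\sum_i\big|\mathbf 1_{\C}(i)Ox_i-\mathbf 1_{\C'}(i)x'_i\big|^2\le\eta N .
\]
\end{lemma}

\begin{proof}
Let $B=M|\C|^{-1}\sum_{i\in\C}x'_ix_i^T$. The set $\C$ is independent of $x$, so expanding the square gives
\[
\mathcal E(c)=\frac{\beta^2}M\,\E\,\frac1{|\C|}\sum_{i\in\C}|x_i'-Bx_i|^2+o(1).
\]
The spherical mean of $(1-|By|)^2$ vanishes only for orthogonal $B$. By compactness and the uniform law of large numbers, a small $\mathcal E$ thus makes $x'$ close to some $Ox$ on $\C$, in mean square.

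The degrees are uniformly integrable. So for any fixed $r>0$, all but a small fraction of the edges of $G[\C]$ have $|J_e-\Omega'_e|\le r$, if $\delta_0$ and $\sigma$ are small. Since $(T',Y_c)$ has the law of $(T,Y_c)$, on average at most $KrN$ observations with this property are spurious according to $\ell'$. This proves the first claim.

A vertex of $\C$ with no missing edge within distance $n$ in $G[\C]$ survives $n$ rounds of deletion in $G'$. For large $n$, nearly all survivors belong to $\C'$. Hence $\C\setminus\C'$ is small, and so is $\C'\setminus\C$ by symmetry.
\end{proof}

\begin{corollary}\label{cor:delay}
There are $t_1,\delta_1>0$ such that, for small $\sigma$ and large $N$, $\mathcal E(c)>\delta_1$ on $[c_*,c_*+t_1/L]$.
\end{corollary}

\begin{proof}
Each observation carries at most $L+K$ of information on $x$, so $I(\ell;Y_c)\le I(\ell;Y_*)+Kt_1N$. The labels are independent, so $I(\ell;Y_c)\ge I(\ell;\ell')\ge\sum_eI(\ell_e;\ell'_e)$. If $\mathcal E(c)$ is small, Lemma~\ref{lem:order} and convexity make this sum at least $\frac{c_*(N-1)}{2(1-p)}\mathcal I(\alpha^2-K\eta)$. For small $\eta$ and $t_1$, this contradicts Proposition~\ref{prop:amb}.
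\end{proof}

\subsection{Configurations that share many overlaps}

Call $x$ \emph{spread} if
\[
\#\{i:|x_i^TQx_i|\le r\}\le K_1r^{1/3}N
\]
for every $r\ge\sigma$ and every symmetric $Q$ of operator norm $1$. The same bound then holds for the slabs $|v\cdot x_i|\le r$, $|v|=1$.

For a standard Gaussian vector $Z$, both $\PP(|Z|^2>r^{-1/3})$ and $\PP(|Z^TQZ|\le r^{2/3})$ are at most $Kr^{1/3}$. For the second, condition on all coordinates but the leading eigendirection. By the Vapnik--Chervonenkis theorem, $x$ and $x'$ are therefore spread with high probability, for a suitable $K_1(M)\ge1$.

\begin{lemma}\label{lem:class}
There is $K_0(M)\ge1$ such that the following holds for $\theta\in(0,1/K_0)$ and small $\sigma$. Given spread configurations $x,x'$, one can declare some pairs \emph{regular} so that:
\begin{enumerate}
\item[\rm(i)] on each component of the graph of regular pairs, $|x_i'-Ox_i|\le\sigma^{1-K_0\theta}$ for a single $O$;
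\item[\rm(ii)] $\sum_{ij\ \rm irregular}\E_Z\,\psi_{ij}(x')\le K\sigma^\theta N^2$, where $\psi_{ij}$ is computed with $J=\Omega_{ij}+\sigma Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon=\sigma^\theta$, and let $\Gamma$ be the graph of pairs with $|\Omega_{ij}-\Omega'_{ij}|\le\sigma L$. Outside $\Gamma$, $\E_Z\psi_{ij}\le K\sigma$. So (ii) holds if all but $K\epsilon N^2$ pairs of $\Gamma$ are regular. In this proof, constants depend only on $M$ when they appear as exponents.

We form disjoint classes of agents one after another. Suppose that more than $\epsilon N^2$ ordered pairs $(i,j)\in\Gamma$ have $j$ unclassified. Then at least $\epsilon N/2$ unclassified agents have $\epsilon N/2$ neighbours or more in $\Gamma$. Put $r=(\epsilon/4K_1)^3$. Each of these agents has at least $(\epsilon N/4)^M$ tuples of neighbours $(i_1,\dots,i_M)$ in which every $x'_{i_k}$ is at distance more than $r$ from the span of the previous ones. Some tuple is thus shared by $\epsilon_1N$ unclassified agents, where $\epsilon_1=(\epsilon/4)^{M+1}$. They form the new class.

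For $j$ in this class, the $M$ relations $|x'_{i_k}\cdot x'_j-x_{i_k}\cdot x_j|\le\sigma L$ give $|x'_j-Ax_j|\le Kr^{-M}\sigma L$, for one matrix $A$. Hence $|x_j^T(A^TA-1)x_j|\le Kr^{-M}\sigma L$ at $\epsilon_1N$ agents. As $x$ is spread, $\|A^TA-1\|\le\sigma\epsilon^{-K}$. So the class has an orthogonal matrix $O$ with $|x'_j-Ox_j|\le\sigma\epsilon^{-K}$.

The process stops with at most $1/\epsilon_1$ classes. For two classes put $H=1-O_1^TO_2$. Declare a pair $ij\in\Gamma$ between them regular if $|x_i^THx_j|\ge r_1^2\|H\|$, where $r_1=(\epsilon\epsilon_1^2/K_1)^3$. Two uses of the slab bound show that at most $2\epsilon N^2$ pairs fail this test in total, which proves (ii). A regular pair forces $\|O_1-O_2\|\le\sigma\epsilon^{-K}$. Two classes that meet the same component are joined by a chain of at most $1/\epsilon_1$ such steps, which proves (i).
\end{proof}

\subsection{From rough to precise}

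Say that $c$ is \emph{$(\omega,\zeta)$-good} if, with probability at least $1/2$, there is $O$ such that $|x_i'-Ox_i|\le\sigma^{1-\omega}$ for at least $(\beta-\zeta)N$ agents.

\begin{proposition}\label{prop:one}
Given $\omega,\zeta\in(0,1)$ and $t_1>0$, there are $\delta_0>0$ and $t_2>t_1+1$ such that, for small $\sigma$ and large $N$, $c=c_*+t/L$ is $(\omega,\zeta)$-good in each of these cases:
\begin{enumerate}
\item[\rm(1)] $t\in[t_1,t_2]$ and $\mathcal E(c)\le\delta_0$;
\item[\rm(2)] $t=t_2-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:class} with $\theta=\omega/K_0$. By Lemma~\ref{lem:core}, choose $\zeta_1>0$ so that deleting $3c\zeta_1N$ edges from the core of $G_c$ leaves a component of $(\beta-\zeta)N$ vertices. Choose $n$ with $\alpha^2-\alpha_n^2\le\zeta_1$. Let $Y^+=Y_c\setminus Y_*$, and let $F$ be the set of genuine observations of $Y^+$ with both ends in $S_n$. Let $n_F$ be the number of irregular ones, and $\Theta=\theta\zeta_1t$.

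For each vertex of $S_n\setminus\C$, fix $D$ of the edges through which it was added. Let $A$ consist of $\C$, the ends of $F$, and all vertices reached from these ends along the fixed edges. Then $|A\setminus\C|\le K|F|$, and $A$ spans at least $D|A|-o(N)$ edges of $G$. Also, $G[A]\cup F$ has minimum degree at least $D+1$, so $F$ lies in the core of $G_c$.

\medskip\noindent\emph{Step 1: it suffices to show that $n_F<\zeta_1tN/L$ with probability at least $3/4$.}
The posterior of $x$ does not depend on how $Y_c$ is split into $Y_*$ and $Y^+$. Thus, given $x$, $x'$ and $G_c$, each edge lies in $Y^+$ independently with probability $t/(cL)$. For small $\sigma$, the number of core edges of $G_c$ in $Y^+\setminus F$ is at most
\[
\frac{tN}{2L}\big(\alpha(c)^2-\alpha_n^2\big)+o(N)\le\frac{\zeta_1tN}L+o(N).
\]
So when $n_F<\zeta_1tN/L$, the core has with high probability at most $3c\zeta_1N$ irregular edges. Lemma~\ref{lem:class}(i) then gives the conclusion.

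\medskip\noindent\emph{Step 2: side information.}
In case (1), let $\Xi_i=\mathbf 1_\C(i)Ox_i+\delta Z_i$, where $O$ is Haar distributed and $\delta$ is a small constant. In case (2), let $\Xi$ be void. Let $\mathbb Q$ be the joint law in which $T'$ is drawn from the posterior given $(Y_c,\Xi)$ instead of $Y_c$, everything else being unchanged. Writing $\pi$ for conditional densities, Bayes' formula gives
\begin{equation}\label{eq:PQ}
\E\log\frac{d\PP}{d\mathbb Q}=\E\log\frac{\pi(\Xi\mid Y_c)}{\pi(\Xi\mid T')}\le\E\log\frac{\pi(\Xi\mid T)}{\pi(\Xi\mid T')}\le\frac{\eta N}{2\delta^2}.
\end{equation}
The first inequality is $I(\Xi;T\mid Y_c)\ge0$. The second follows from convexity of relative entropy and Lemma~\ref{lem:order}, and $\eta$ is as small as we wish if $\delta_0$ is small. In case (2), $\mathbb Q=\PP$.

For a fixed subset $E$ of $Y^+$, let $\mathcal Y_E$ consist of $\Xi$ and the data without the values $J_E$, and let $\mu^E$ be the posterior given $\mathcal Y_E$. Put
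\[
\mathcal Z_E=\mu^E\Big(\prod_{e\in E}\psi_e\Big)=\Big(\frac\sigma{1-p}\Big)^{|E|}\pi(J_E\mid\mathcal Y_E)\le K^{|E|}.
\]
We denote by $\mu^F$ and $\mathcal Z_F$ these objects evaluated at $E=F$.

\medskip\noindent\emph{Step 3: $\mathcal Z_F\ge e^{-\Theta N/4}$ with probability at least $9/10$.}
We have $\pi(J_E\mid\mathcal Y_E)\ge q_E\,\pi(J_E\mid\mathcal Y_E,F=E)$, where $q_E=\PP(F=E\mid\mathcal Y_E)$. Given the observed pairs, $\PP(q_F\le y)\le2^{|Y^+|}y$, by summing over $E$. Since $\E|Y^+|=o_\sigma(1)N$,
\[
-\E\log\mathcal Z_F\le L\,\E|F|+h(J_F\mid\mathcal Y_F,F)+o_\sigma(1)N .
\]

Consider case (1), and first reveal $\C$, $A$ and $G[A]$. Testing whether $|\Xi_i|>1/2$ identifies $\C$ with an error rate $o_\delta(1)$. Testing whether $|J_{ij}-\Xi_i\cdot\Xi_j|\le\sqrt\delta$ does the same for the labels inside $\C$. The set $A\setminus\C$, and the set of observations that touch it, have mean size $o_\sigma(1)N$. By Fano's inequality, the entropy revealed is $(o_\delta(1)+o_\sigma(1))N$.

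Rename $Ox$ as $x$, so that $\Xi_\C=x^\delta_\C$. Reveal next $x^\delta_{A\setminus\C}$, which costs $o_\sigma(1)N$ of information. Then reveal $x_A^{\sigma/\delta}$, which costs $o_\delta(1)N$ by Lemma~\ref{lem:refine}. Given the latter, each $J_e$ with $e\in F$ has entropy at most $\log(K\sigma/\delta)$. Altogether,
\[
-\E\log\mathcal Z_F\le\big(o_\delta(1)+o_\sigma(1)\big)N+o(N).
\]

In case (2), reveal all of $\ell$, then $x_A^{1/2}$, then $x_A^{2\sigma}$. The same bound holds with $o_\delta(1)$ replaced by a constant independent of $t$.

We choose $\delta$ small in case (1), and $t_2$ large in case (2), so that the bound is below $\Theta N/50$ for small $\sigma$. As $\mathcal Z_F\le K^{|F|}$, Markov's inequality proves the claim.

\medskip\noindent\emph{Step 4: a first moment.}
Condition on $T$, $\Xi$, $Y_*$ and $Y^+\setminus F$. This determines $\mu^F$, while $F$ remains a Poisson process of genuine observations, with intensity $t/(LN)$ on each pair of $S_n$. For fixed spread $x$ and $x'$, the exponential formula and Lemma~\ref{lem:class}(ii) give
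\[
\E\Big[\sigma^{-\theta n_F}\prod_{e\in F}\psi_e(x')\Big]\le e^{KtN/L}.
\]
Let $\mathcal A$ be the event that $x$ and $x'$ are spread, $\mathcal Z_F\ge e^{-\Theta N/4}$ and $n_F\ge\zeta_1tN/L$. Under $\mathbb Q$, the sample has density $\prod_F\psi_e/\mathcal Z_F$ with respect to $\mu^F$. Hence, for small $\sigma$,
\[
\mathbb Q(\mathcal A)\le\exp\big(\Theta N/4-\Theta N+KtN/L\big)\le e^{-\Theta N/2}.
\]
By~(\ref{eq:PQ}) and the entropy inequality, $\PP(\mathcal A)\le\eta/(\delta^2\Theta)+o(1)$. This is less than $1/10$ when $\delta_0$ is small. Together with Steps 1 and 3, it completes the proof.
\end{proof}

\subsection{From most of the core to nearly all of it}

Proposition~\ref{prop:one} improves the precision, but leaves out a fixed fraction of the core. We now make this fraction vanish with $\sigma$, at an arbitrarily small cost in connectivity. As in~\cite{MNS}, we run an estimator with a neighbourhood removed, and then work on the resulting tree.

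\begin{proposition}\label{prop:two}
Given $\kappa\in(0,\frac12)$, there are $\omega,\zeta>0$ with the following property. Let $\eta>0$, let $\sigma$ be small enough given $\eta$, and let $\varepsilon\in(0,1/L)$. If $N$ is large and $c\in[c_*,c_*+L^{-1/2}]$ is $(\omega,\zeta)$-good, then at some $c'\in[c,c+\varepsilon]$,
\[
\E\min_O\#\big\{i\in\C:\ |x'_i-Ox_i|>\tfrac12\sigma^{1-\kappa}\big\}\le\eta N .
\]
\end{proposition}

\begin{proof}
Take $\zeta$ from Lemma~\ref{lem:core}(iii). Put $\theta=\kappa/(2K_0)$, $\omega=\theta/3$ and $\rho=\sigma^{1-\omega}$.

\medskip\noindent\emph{Step 1: success with high probability.}
Let $d(x,x')=\min_O\#\{i:|x'_i-Ox_i|>\rho\}$. With $\mu$ the posterior given $Y_c$, let
\[
\Psi=\log\int\exp\big(-[d(x,x')-(1-\beta+\zeta)N]_+\big)\,\mu(dx').
\]
Changing one $x_i$ changes $d$ by at most $1$. The oscillation of $\log\psi_e$ is at most $1+|Z_e|$ times a constant depending on $\sigma$. The Efron--Stein inequality, applied to the opinions and to the lists of observations of each pair, therefore gives $\operatorname{Var}\Psi=O(N)$. Since $c$ is good, $\Psi\ge-\log4$ with probability at least $1/4$. So $\Psi\ge-N^{3/5}$ with high probability.

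The measure $\mu$ is rotation invariant. Hence, with high probability, one of $\lceil\exp(N^{2/3})\rceil$ posterior samples is within $2\rho$ of $x$ at $(\beta-2\zeta)N$ agents.

Mark each agent independently with probability $N^{-1/4}$. Let $W$ list the marked agents and their opinions, rounded to a fixed $\rho$-net, so that $H(W)=o(N)$. Select the sample that is within $3\rho$ of the largest number of rounded opinions. By Chernoff's bound and a union bound, this estimator is with high probability within $4\rho$ of $x$ at $(\beta-3\zeta)N$ agents.

\medskip\noindent\emph{Step 2: a short list for $\Omega_{12}$.}
Fix $\eta_1>0$ and a large $n$. Delete the observations and marks of all agents at distance less than $n$ from $\{1,2\}$ in the observed network, and run the estimator on what is left. Given the deleted set, the input has the law of the model conditioned on these agents being isolated and unmarked. For sets of bounded size this event has probability bounded below, so the estimator still succeeds with high probability. The agents at distance $n$ are chosen uniformly, independently of this input.

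So, with probability at least $f^n(\beta-3\zeta)^2-o(1)$, both $1$ and $2$ carry a genuine $D$-ary tree of depth $n$ whose leaves are estimated within $4\rho$. This is at least $\alpha^2-\eta_1$ for large $n$.

An opinion is determined, up to two choices, by its overlaps with $D$ others. This inversion is locally Lipschitz when the $M$ vectors involved are linearly independent, which holds almost surely. Try all $D$-ary subtrees of the observed neighbourhoods and all choices. Outside an event of probability $\eta_1$, the number of possibilities and the Lipschitz constants are bounded independently of $\sigma$.

We obtain a set $\mathcal L$, computed from $(Y_c,W)$, of Lebesgue measure at most $K\rho$, where $K$ now depends on $\eta_1$. With probability at least $\alpha^2-3\eta_1$, the two trees exist and a new genuine observation $J$ of the pair $12$ falls in $\mathcal L$.

\medskip\noindent\emph{Step 3: removing $W$.}
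Let $J$ be a new observation of the pair $12$, not necessarily genuine. By the chain rule,
\[
\frac{N-1}{2(1-p)}\int_c^{c+\varepsilon}I(W;J\mid Y_{c'})\,dc'\le H(W)=o(N).
\]
Choose $c'$ at which the integrand is $o(1)$. Then $\pi(J\mid Y_{c'})\ge\frac12\pi(J\mid Y_{c'},W)$ with high probability. Moreover, for any $y>0$, the event that $J\in\mathcal L$ and $\pi(J\mid Y_{c'},W)<y$ has probability at most $K\rho y$.

Call an edge $e$ of $G_{c'}$ \emph{predictable} if $\sigma\,\pi(J_e\mid Y_{c'}\setminus e)\ge\sigma^{2\omega}$. By the Mecke formula, a typical edge is distributed as a new genuine observation. For small $\sigma$, it is thus predictable and has a genuine $D$-ary tree of depth $n$ at both ends with probability at least $\alpha^2-4\eta_1$.

The probability of having these two trees is $f_{c'}^n(1)^2+o(1)$, which is at most $\alpha^2+\eta_1$ for large $n$ and small $\sigma$. All but $o(N)$ core edges have them. Hence on average at most $5c'\eta_1N$ core edges of $G_{c'}$ are not predictable.

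\medskip\noindent\emph{Step 4: uniqueness.}
Apply Lemma~\ref{lem:class} with exponent $\theta$ to $x$ and a posterior sample at $c'$. If $e$ is predictable, the posterior has density at most $\sigma^{-2\omega}\psi_e$ with respect to the posterior without $e$. By the Mecke formula and Lemma~\ref{lem:class}(ii), the mean number of predictable irregular edges is at most $K\sigma^{\theta-2\omega}N+o(N)=o_\sigma(1)N$.

So the mean number of irregular core edges is at most $6c'\eta_1N$. The core of $G_{c'}$ contains $\C$. Lemmas~\ref{lem:core}(ii) and~\ref{lem:class}(i) finish the proof if $\eta_1$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

Take $t_1,\delta_1$ from Corollary~\ref{cor:delay}, then $\omega,\zeta$ from Proposition~\ref{prop:two}, then $\delta_0\le\delta_1$ and $t_2$ from Proposition~\ref{prop:one}. Choose $\eta$ so small that, for small $\sigma$ and large $N$, the conclusion of Proposition~\ref{prop:two} implies both
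\[
\mathcal E(c')\le\delta_0/2\qquad\text{and}\qquad\PP\big(|\Omega'_{12}-\Omega_{12}|\le\sigma^{1-\kappa}\big)\ge\beta^2-\kappa .
\]
None of these constants depends on $\sigma$. Fix $\sigma$ small, and define
\[
c_N=(1-p)\gamma_N=\min\{c\ge c_*:\ \mathcal E(c)\le\delta_0\}.
\]
Case (2) of Proposition~\ref{prop:one} and Proposition~\ref{prop:two} show that $c_N\le c_*+t_2/L$ for large $N$. The minimum is attained since $\mathcal E$ is continuous at fixed $N$. Corollary~\ref{cor:delay} gives $c_N\ge c_*+t_1/L$. So case (1) of Proposition~\ref{prop:one} applies, and $c_N$ is good.

By monotonicity we may assume that $\varepsilon<\min(t_1,1)/L$. Proposition~\ref{prop:two} provides $c'\in[c_N,c_N+(1-p)\varepsilon]$ at which the two inequalities above hold. The second one proves (ii), since we may discard observations. By the definition of $c_N$, $\mathcal E(c_N-(1-p)\varepsilon)>\delta_0$. Inequality~(\ref{eq:lip}) and the monotonicity of $\mmse_N$ now give (i) with $\Delta=\delta_0^2/4$. \qed

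\section{Conclusion}

Under either hypothesis of Theorem~\ref{thm}, the transition of Maslov and Zhang survives weak noise. It is of first order, and the size of the jump stays bounded below as the Gaussian noise is turned off. Its position, on the other hand, is very sensitive to that noise, since it returns to the rigidity threshold only logarithmically.

Several questions are left open. We have not shown that $\gamma_N$ converges, and our estimators are not efficient. The case $p=0$ is not covered, because Proposition~\ref{prop:amb} draws its entropy from the spurious observations. There the proof of Lemma~\ref{lem:large} suggests a different behaviour: the error $v_0=2-t$ vanishes continuously at the rigidity threshold, so that purely Gaussian noise may well round the transition in large dimension. Section~\ref{sec:jump} uses hypotheses (a) and (b) only through Proposition~\ref{prop:amb}. Any other pair $(M,p)$ with $M\ge3$ and $0<p<1$ for which that inequality can be checked will therefore have the same jump.

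\begin{thebibliography}{99}
\bibitem{barre} J. Barr\'e, Retrieving information from a noisy ``knowledge network'', arXiv:0704.3983 (2007).
\bibitem{MZ} S. Maslov and Y.-C. Zhang, Extracting hidden information from knowledge networks, Phys. Rev. Lett. 87 (2001) 248701.
\bibitem{LMX} M. Lelarge, L. Massouli\'e and J. Xu, Reconstruction in the labelled stochastic block model, IEEE Trans. Netw. Sci. Eng. 2 (2015).
\bibitem{SKLZ} A. Saade, F. Krzakala, M. Lelarge and L. Zdeborov\'a, Spectral detection in the censored block model, Proc. ISIT (2015).
\bibitem{SC} A. Singer and M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, SIAM J. Matrix Anal. Appl. 31 (2010).
\bibitem{KMT} S. P. Kasiviswanathan, C. Moore and L. Theran, The rigidity transition in random graphs, arXiv:1010.3605 (2010).
\bibitem{peled} Y. Peled, On the $d$-rigidity phase transition in random graphs, arXiv:2605.25711 (2026).
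\bibitem{KMO} R. Keshavan, A. Montanari and S. Oh, Matrix completion from noisy entries, J. Mach. Learn. Res. 11 (2010).
\bibitem{GLZ} D. Gamarnik, Q. Li and H. Zhang, Matrix completion from $O(n)$ samples in linear time, arXiv:1702.02267 (2017).
\bibitem{CLMW} E. Cand\`es, X. Li, Y. Ma and J. Wright, Robust principal component analysis?, J. ACM 58 (2011).
\bibitem{KKMSZ} Y. Kabashima, F. Krzakala, M. M\'ezard, A. Sakata and L. Zdeborov\'a, Phase transitions and sample complexity in Bayes-optimal matrix factorization, IEEE Trans. Inf. Theory 62 (2016).
\bibitem{CKPZ} A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborov\'a, Information-theoretic thresholds from the cavity method, Adv. Math. 333 (2018).
\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, IEEE Trans. Inf. Theory 54 (2008).
\bibitem{CSW} J. Cain, P. Sanders and N. Wormald, The random graph threshold for $k$-orientability and a fast algorithm for optimal multiple-choice allocation, Proc. SODA (2007).
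\bibitem{FR} D. Fernholz and V. Ramachandran, The $k$-orientability thresholds for $G_{n,p}$, Proc. SODA (2007).
\bibitem{PSW} B. Pittel, J. Spencer and N. Wormald, Sudden emergence of a giant $k$-core in a random graph, J. Combin. Theory B 67 (1996).
\bibitem{JL} S. Janson and M. Luczak, A simple solution to the $k$-core problem, Random Struct. Alg. 30 (2007).
\bibitem{BKW} I. Benjamini, G. Kozma and N. Wormald, The mixing time of the giant component of a random graph, Random Struct. Alg. 45 (2014).
\bibitem{ASS} M. Aizenman, R. Sims and S. Starr, Extended variational principle for the Sherrington--Kirkpatrick spin-glass model, Phys. Rev. B 68 (2003) 214403.
\bibitem{darroch} J. N. Darroch, On the distribution of the number of successes in independent trials, Ann. Math. Statist. 35 (1964).
\bibitem{PC} M. Pernici and G. M. Cicuta, Proof of a conjecture on the infinite dimension limit of a unifying model for random matrix theory, J. Stat. Phys. 175 (2019).
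\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory 51 (2005).
\bibitem{MP} V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, Math. USSR Sb. 1 (1967).
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly, Belief propagation, robust reconstruction and optimal recovery of block models, Ann. Appl. Probab. 26 (2016).
\end{thebibliography}

\end{document}
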